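\documentclass[5p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\biboptions{authoryear,round}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ndim}{\operatorname{Ndim}}
\newcommand{\Cdim}{\operatorname{Cdim}}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Natarajan Dimension and Shattered Label Graphs of Unrestricted
Multiclass Linear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Natarajan dimension of homogeneous linear predictors with
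$n$ features and $k$ classes for all $n$ and $k$, with no condition on the
class weights. For $n\ge3$ it is $n(k-1)$ if $k\le3$ and $n(k-1)-1$ if
$k\ge4$. Liu and Li obtained $n(k-1)-1$ for $n,k\ge3$ assuming pairwise
distinct weights; that assumption can therefore be dropped exactly when
$k\ge4$. More generally, we characterize all multigraphs of candidate label
pairs that can be shattered, in terms of an edge count from rigidity theory
and, in dimension three, planarity. We also find the exact dimension for
affine and polynomial scores in two or more variables. The upper bounds
extend from cubes to arbitrary cycles of labelings, which yields the exact
one-inclusion density.
\end{abstract}
\begin{keyword}
Natarajan dimension \sep Multiclass linear predictors \sep Sparse graphs
\sep Nerve theorem \sep One-inclusion density
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

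This paper concerns the capacity of linear rules for multiclass
classification. The classical capacity measure for a finite label set is the
dimension of \citet{natarajan1989}: the largest number of inputs at which a
class can choose freely between two prescribed labels. Its finiteness
characterizes learnability \citep{bendavid1995}, and it governs the leading
term of the agnostic sample complexity \citep{cohen2025}. A larger parameter,
the DS dimension \citep{daniely2014,brukhim2022}, has recently been shown to
bound the growth function \citep{hanneke2026} and the one-inclusion density
\citep{pabbaraju2026}.

A homogeneous linear predictor has one weight $w_c\in\R^n$ for each label
$c\in[k]=\{1,\dots,k\}$, and returns the smallest label that maximizes
$w_c\cdot x$. The textbook bounds on the Natarajan dimension of this class are
$(n-1)(k-1)$ and $nk$ \citep{daniely2012,daniely2014,shalevshwartz2014}. The
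closest earlier work is that of \citet{liu2026}, who proved that the subclass
with \emph{pairwise distinct} weights has dimension $n(k-1)-1$ for $n,k\ge3$.
They credit the upper bound $n(k-1)$, and the value $k$ for $n=2$, to
\citet{pan2026}. For the unrestricted class their results leave two possible
values. Distinctness is essential to their upper bound, which is an induction
resting on the absence of distinct weights in $\R^0$.

We improve their theorem in three ways. First, we find the dimension of the
unrestricted class for all $n$ and $k$. The formula $n(k-1)-1$ survives for
$k\ge4$ and fails for $k=3$. It also holds, for every $k\ge3$, for affine and
polynomial scores in at least two variables, with $n$ the number of monomials.
Second, we regard the candidate pairs of a shattered set as the edges of a
multigraph on $[k]$ and determine exactly which multigraphs occur, for the
unrestricted class, the distinct-weight class and the affine class. The
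dimension is the largest number of edges in this classification. Third, we
prove the upper bound for all cycles of labelings, of which cubes are a
special case. As a result, the bounds of \citet{hanneke2026} and
\citet{pabbaraju2026} hold here with the Natarajan dimension in place of the
DS dimension, and the density bound is sharp.

For the lower bounds, we combine the exposed-edge perturbation of
\citet{liu2026} with the theory of parallel redrawings \citep{whiteley1996}.
For the upper bounds, we show that a labeling which really needs the tie rule
spends $\ell(k-1)$ parameters on $\ell+1$ inputs, for some $\ell\ge1$. This is
a loss as soon as $k\ge4$. Without ties, the nerve theorem shows that a cycle
on $n(k-1)$ inputs forces every nonconstant weight tuple to have a unique
winner at some input. When $k\ge4$, a tuple in which every weight is repeated
has none.

Section~\ref{sec:preliminaries} fixes notation and states the results.
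Section~\ref{sec:lower} contains the constructions, Section~\ref{sec:upper}
contains the obstructions, and Section~\ref{sec:conclusion} records what
remains open.

\section{Preliminaries}\label{sec:preliminaries}

We define the dimensions and the classes, list the classical facts that we
use, and then state the main results.

\subsection{Natarajan dimension, cycles, and pseudo-cubes}

A \emph{sample} is a list $X=(x_1,\dots,x_m)$ of inputs. The \emph{trace} of a
class $\cH$ on $X$ is $\{(h(x_1),\dots,h(x_m)):h\in\cH\}\subseteq[k]^m$.

\begin{definition}[Shattered graphs]
A \emph{label graph} is a loopless multigraph $G$ on $[k]$. We index its edges
by $i\in[m]$, denote the ends of edge $i$ by $a_i,b_i$, and put
$Q_G=\prod_{i}\{a_i,b_i\}$. The class $\cH$ \emph{shatters} $G$ if some trace
of $\cH$ contains the cube $Q_G$. The \emph{Natarajan dimension} $\Ndim(\cH)$
is the largest number of edges of a shattered graph.
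\end{definition}

The inputs of such a sample are necessarily distinct, so this is the usual
definition. For $S\subseteq[k]$, let $m(S)$ be the number of edges with both
ends in $S$.

\begin{definition}[Pseudo-cubes and cycles]
A nonempty $F\subseteq[k]^m$ is a \emph{pseudo-cube} if, for all $y\in F$ and
$i\in[m]$, some element of $F$ differs from $y$ in coordinate $i$ and nowhere
else. A nonzero function $\phi:[k]^m\to\R$ is a \emph{cycle} if
\[
\sum_{c\in[k]}\phi(y_1,\dots,y_{i-1},c,y_{i+1},\dots,y_m)=0
\]
for all $y$ and $i$. The \emph{DS dimension} $\DS(\cH)$ is the largest $m$ for
which a trace on $m$ inputs contains a pseudo-cube. The \emph{cycle dimension}
$\Cdim(\cH)$ is the largest $m$ for which such a trace contains the support of
a cycle.
\end{definition}

The cube $Q_G$ supports the cycle $\prod_i(\one[y_i=a_i]-\one[y_i=b_i])$, and
the support of any cycle is a pseudo-cube. Hence
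\begin{equation}\label{eq:chain}
\Ndim(\cH)\le\Cdim(\cH)\le\DS(\cH).
\end{equation}
The cycle dimension is a dual form of the interpolation degree implicit in
\citet{hanneke2026}. The \emph{one-inclusion density} of a nonempty
$F\subseteq[k]^m$ is
\[
\dens(F)=\frac1{|F|}\sum_{i=1}^m\bigl(|F|-|F_{-i}|\bigr),
\]
where $F_{-i}$ is the projection of $F$ that forgets coordinate $i$
\citep{pabbaraju2026}.

\subsection{Multiclass linear predictors}

\begin{definition}[The classes]
Let $n\ge0$ and $k\ge2$. For $W=(w_1,\dots,w_k)\in(\R^n)^k$, let $h_W(x)$ be
the smallest $c$ maximizing $w_c\cdot x$. The class $\cH_{n,k}$ consists of
all $h_W$, and $\cH^{\ne}_{n,k}$ of those with $w_1,\dots,w_k$ pairwise
distinct. If $\Phi:\R^p\to\R^n$ lists the $n=\binom{p+r}{r}$ monomials of
degree at most $r$, then $\cP_{p,r,k}$ consists of all $h_W\circ\Phi$. The
case $r=1$, where $\Phi(z)=(z,1)$, is the \emph{affine class}.
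\end{definition}

Rescaling an input by a positive number changes no prediction. Nor does adding
one vector to all weights, so we may work in
\[
V=\{W:w_1=0\},\qquad \dim V=n(k-1).
\]
A list of vectors is \emph{one-sided} if some $\xi$ has positive inner product
with all of them. Because of the constant monomial, every list of vectors
$\Phi(z)$ is one-sided.

We say that $W$ \emph{strictly realizes} $y\in[k]^m$ on $X$ if $y_i$ is the
only maximizer at $x_i$ for every $i$. A label graph $G$ is \emph{strict in
$\R^n$} if there is a sample in $\R^n$ on which every element of $Q_G$ is
strictly realized. The \emph{comparisons} of $G$ on $X$ are the functionals
\[
\rho_i(W)=(w_{b_i}-w_{a_i})\cdot x_i,\qquad i\in[m].
\]

\subsection{Graphs, polytopes, and nerves}\label{subsec:tools}

We use the following classical results.
\begin{enumerate}
\item A loopless multigraph with $m(S)\le n(|S|-1)$ for every nonempty vertex
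set $S$ is an edge-disjoint union of $n$ forests \citep{nashwilliams1964}.
\item A maximal planar simple graph on at least four vertices is
$3$-connected \citep{diestel2017}. By Steinitz's theorem it is therefore the
graph of a $3$-polytope \citep[Theorem~4.1]{ziegler1995}.
\item Helly's theorem: if every $d+1$ members of a finite family of at least
$d+1$ convex sets in $\R^d$ meet, then all of them meet.
\item The \emph{nerve} of a finite family of sets is the simplicial complex of
its subfamilies with nonempty intersection. The nerve of open convex sets in
$\R^d$ is homotopy equivalent to their union
\citep[Corollary~4G.3]{hatcher2002}.
\item A connected noncompact $s$-manifold $M$ has $H_s(M;\R)=0$
\citep[Proposition~3.29]{hatcher2002}.
\end{enumerate}

\subsection{Main results}

\begin{theorem}[Exact dimensions]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge1$ and $k\ge2$,
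\[
\Ndim(\cH_{n,k})=
\begin{cases}
n(k-1), & k\le3,\\
2, & k\ge4,\ n=1,\\
k, & k\ge4,\ n=2,\\
n(k-1)-1, & k\ge4,\ n\ge3.
\end{cases}
\]
\item[(b)] For $p\ge2$, $r\ge1$ and $k\ge3$,
\[
\Ndim(\cP_{p,r,k})=\binom{p+r}{r}(k-1)-1.
\]
\item[(c)] The cycle dimension equals the Natarajan dimension for $\cH_{n,k}$
with $n\ge3$, and for the classes in \textup{(b)}.
\end{enumerate}
\end{theorem}

The next theorem describes every shattered graph. A \emph{polygon} is a closed
path through at least three distinct vertices. A \emph{fork} is a pair of
edges $\{1,b\},\{1,c\}$ with $b\ne c$. Label~$1$ is special because it wins
every tie in which it takes part.

\begin{theorem}[Shattered graphs]\label{thm:graphs}
Let $G$ be a label graph on $[k]$, where $k\ge2$.
\begin{enumerate}
\item[(a)] For $n\ge3$, the graph $G$ is strict in $\R^n$ if and only if both
of the following hold.
\begin{enumerate}
\item[(S)] Every $S\subseteq[k]$ with $|S|\ge2$ satisfies
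\begin{equation}\label{eq:sparse}
m(S)\le n(|S|-1)-1,
\end{equation}
unless $S$ is a two-vertex connected component with $m(S)=n$.
\item[(P)] If $n=3$, then $G$ is planar.
\end{enumerate}
These are also exactly the graphs shattered by the affine class
$\cP_{n-1,1,k}$.
\item[(b)] $G$ is strict in $\R^2$ if and only if its degrees are at most two
and any polygon in $G$ contains all edges of $G$. It is strict in $\R^1$ if
and only if it is a matching with at most two edges, and in $\R^0$ if and only
if it has no edges.
\item[(c)] $\cH_{n,k}$ shatters $G$ if and only if, for some $0\le j\le n$,
the edges of $G$ can be partitioned into $j$ forks and a graph that is strict
in $\R^{n-j}$. The same holds for $\cH^{\ne}_{n,k}$ with $0\le j\le n-1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Growth and density]\label{cor:density}
Let $\cH$ be $\cH_{n,k}$ with $n\ge3$ and $k\ge4$, or a class in
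Theorem~\ref{thm:main}(b) with $n=\binom{p+r}{r}$. Put $D=n(k-1)-1$. Every
trace of $\cH$ on $m$ inputs has at most
\[
\sum_{j=0}^{D}\binom mj(k-1)^j
\]
elements, and the order $m^D$ is attained as $m\to\infty$. The supremum of
$\dens(F)$ over nonempty subsets $F$ of traces of $\cH$ equals $D$.
\end{corollary}

These statements are assembled in Section~\ref{subsec:assembly} from
Propositions~\ref{prop:strict}--\ref{prop:necessary}.

\section{A lower bound}\label{sec:lower}

All our strict samples come from the following principle, which is Step~3 of
the lower-bound proof of \citet{liu2026}.

\begin{lemma}[Perturbation]\label{lem:perturb}
Suppose that under $u\in(\R^n)^k$ the maximizers at $x_i$ are exactly $a_i$
and $b_i$, for every $i$, and that the comparisons are linearly independent.
Then every element of $Q_G$ is strictly realized on $X$.
\end{lemma}

\begin{proof}
Given $y\in Q_G$, choose $Z$ with $\rho_i(Z)=1$ if $y_i=b_i$ and
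$\rho_i(Z)=-1$ otherwise. For small $\varepsilon>0$, the tuple
$u+\varepsilon Z$ strictly realizes $y$.
\end{proof}

\begin{proposition}[Sparse graphs are strict]\label{prop:strict}
Let $n\ge3$ and let $G$ satisfy \textup{(S)} and \textup{(P)}. Then $G$ is
strict in $\R^n$, on a sample whose vectors have positive last coordinate.
\end{proposition}

We must meet the two hypotheses of Lemma~\ref{lem:perturb} with one tuple $u$.
Step~1 obtains independence for a dense set of tuples. It is a form of the
parallel-redrawing theorem \citep{whiteley1996}, and we include a proof.
Step~2 obtains the correct maximizers for a nonempty open set of tuples.
Step~3 intersects the two sets, and Step~4 treats the exceptional components
allowed by (S).

\begin{proof}
In Steps~1--3 we assume \eqref{eq:sparse} for all $S$ with $|S|\ge2$. For a
tuple $u$, write $\delta_i=u_{b_i}-u_{a_i}$.

\emph{Step 1: independent comparisons.}
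Fix labels $a\ne b$. After we add an edge $\{a,b\}$ to $G$, every nonempty $S$
spans at most $n(|S|-1)$ edges, so the enlarged graph is a union of $n$
forests. Give the edges of the $\nu$-th forest the standard basis vector
$e_\nu$. The resulting $m+1$ comparisons are independent, since the oriented
incidence vectors of a forest are independent. Keep the vector of the added
edge fixed. Independence then persists for all $X$ outside a proper algebraic
subset of $(\R^n)^m$.

Choose $X^0$ outside these subsets for all pairs $a\ne b$ at once. The
comparisons of $G$ on $X^0$ are independent, and their common kernel lies in
none of the subspaces $\{w_a=w_b\}$. The kernel therefore contains a tuple
$u^0$ with distinct entries. For arbitrary $u$, put
\[
x_i(u)=\|\delta_i\|^2x_i^0-(\delta_i\cdot x_i^0)\,\delta_i\in\delta_i^\perp .
\]
This is polynomial in $u$, and $x_i(u^0)$ is a nonzero multiple of $x_i^0$.
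Hence some $m\times m$ minor of the comparisons on $(x_i(u))_i$ is a nonzero
polynomial in $u$. Thus, for a dense set of tuples $u$, some sample in
$\prod_i\delta_i^\perp$ has independent comparisons.

\emph{Step 2: exposing all edges and vertices.}
Call $u$ \emph{exposing} if each pair $\{a_i,b_i\}$ and each singleton $\{a\}$
is the exact set of maximizers at some vector with positive last coordinate.
An exposing tuple has distinct entries. The exposing tuples form an open set:
after a small change of $u$, project the vector for edge $i$ onto the new
hyperplane $\delta_i^\perp$. We show that this set is nonempty.

For $n\ge4$, take $u_c=(c,c^2,c^3,0,\dots,0,-c^4)$. For any labels $a,b$,
possibly equal, the function $c\mapsto-(c-a)^2(c-b)^2$ equals $u_c\cdot x$ up
to an additive constant, for some $x$ with last coordinate~$1$. So $u$ is
exposing.

For $n=3$, extend the simple graph underlying $G$ to a maximal planar graph on
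at least four vertices, and realize it as the graph of a $3$-polytope. As for
a Schlegel diagram, place the origin just outside a relative interior point of
one facet. In suitable linear coordinates this facet has the inequality
$-z_3\le-1$, and every other facet has an inequality with right-hand side~$1$.
Given an edge or vertex $E$, add the inequalities of the facets containing
$E$, with weight $1/2$ for the special facet and weight $1$ for the others. At
least two facets contain $E$, so the right-hand side is positive. After
scaling we have a valid inequality $\alpha\cdot z\le1$ that is tight exactly
on $E$. Dividing it by $z_3>0$ gives
\[
\Bigl(\frac{z_1}{z_3},\frac{z_2}{z_3},-\frac1{z_3}\Bigr)\cdot
(\alpha_1,\alpha_2,1)\le-\alpha_3 .
\]
Let $u_c$ be the first factor, evaluated at the vertex of label $c$. Then $u$
is exposing.

\emph{Step 3: choice of the sample.}
Take an exposing $u$ in the dense set of Step~1. Let
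$\Omega_i\subseteq\delta_i^\perp$ consist of the vectors with positive last
coordinate whose maximizers are exactly $a_i$ and $b_i$. It is nonempty and
open in $\delta_i^\perp$. Samples with independent comparisons exist in the
vector space $\prod_i\delta_i^\perp$, so they are dense there. One of them
lies in $\prod_i\Omega_i$, and Lemma~\ref{lem:perturb} applies.

\emph{Step 4: exceptional components.}
In general, from each two-vertex component $\{a,b\}$ with $n$ edges, delete
the edges and the vertex $b$, and apply Steps~1--3 to what remains. The
vectors with positive last coordinate at which $a$ is the only maximizer form
a nonempty open set. Choose a basis in this set for the $n$ deleted edges, and
put $u_b=u_a$. Every input now has the required two maximizers. The $n$ new
comparisons are independent and involve only $w_a$ and $w_b$, which occur in
no other comparison. Lemma~\ref{lem:perturb} applies again.
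\end{proof}

\begin{proposition}[Small dimensions and forks]\label{prop:forks}
The conditions in Theorem~\ref{thm:graphs}(b) and (c) are sufficient.
\end{proposition}

\begin{proof}
For (b), the case of $\R^0$ is trivial. In the constructions below, the inputs
on the edges at any one label $c$ are linearly independent. Reading a relation
among the comparisons in the block $w_c$, for each $c$, shows that it is
trivial. So Lemma~\ref{lem:perturb} applies in each case.

In $\R^1$, give the two edges the inputs $1$ and $-1$, give their ends the
weights $1$ and $-1$ respectively, and give the other labels weight $0$.
Smaller matchings are treated in the same way.

In $\R^2$, suppose first that the edges form a polygon. Put its weights in
order at the vertices of a convex polygon, put the other weights inside, and
use the outer normals of the sides as inputs. Otherwise, the components of $G$
are paths and double edges. Choose integers $t_c$ that are consecutive along
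each path, equal at the ends of each double edge, and otherwise distinct. Let
$u_c=(t_c,-t_c^2)$. The maximizers at $(2\tau,1)$ are the labels with $t_c$
nearest to $\tau$. Use $\tau=(t_a+t_b)/2$ for a path edge $\{a,b\}$, and
$\tau=t_a\pm\frac14$ for a double edge.

For (c), a fork $\{1,b\},\{1,c\}$ is shattered in $\R^1$ on the inputs $1,-1$.
Zero weights realize the labeling $(1,1)$. Each of the other three labelings
$(y,y')$ has $y\ne y'$, and is realized by $w_y=1$, $w_{y'}=-1$ and all other
weights $0$. Write $\R^n=\R^{n-j}\oplus\R^j$. Put the strict graph in the
first summand and each fork on its own axis of the second. The weights can be
chosen independently in these subspaces, so $G$ is shattered. If $j\le n-1$,
a small perturbation in the first summand makes the weights distinct and
changes no label.
\end{proof}

For $n,k\ge3$, let $G_{n,k}$ have $n-1$ edges $\{1,c\}$ for each $c\ge2$ and
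one edge $\{2,c\}$ for each $c\ge3$. It is planar and has $n(k-1)-1$ edges. It
also satisfies \eqref{eq:sparse}. Indeed, when the elements of $S$ are added
in increasing order, the second brings at most $n-1$ edges and each later one
at most $n$. Proposition~\ref{prop:strict} thus gives
\begin{equation}\label{eq:lower}
\Ndim(\cH_{n,k})\ge n(k-1)-1\qquad(n,k\ge3),
\end{equation}
which is the lower bound of \citet{liu2026}. For polynomial scores the inputs
are confined to the image of $\Phi$, and we adapt their rank computation on
triangles.

\begin{proposition}[Polynomial scores]\label{prop:poly}
Let $p\ge2$, $r\ge1$, $k\ge3$ and $n=\binom{p+r}{r}$. Then
$\Ndim(\cP_{p,r,k})\ge n(k-1)-1$.
\end{proposition}

\begin{proof}
Identify weights with polynomials of degree at most $r$. Consider the planar
graph with edges $\{1,2\}$, $\{1,c\}$ and $\{2,c\}$, for $c\ge3$. Step~2 of
Proposition~\ref{prop:strict}, in dimension $p+1$, gives distinct affine
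functions $u_c$ on $\R^p$ such that each edge $\{a,b\}$ is the exact set of
maximizers at some point. The gradient of $u_b-u_a$ there is nonzero.

A generic polynomial of degree $r$ in $p\ge2$ variables is irreducible over
$\mathbb C$. Perturb the $u_c$ slightly so that each $u_b-u_a$ is irreducible
of degree $r$, and so that $u_2-u_1$ and $u_c-u_1$ are linearly independent
for each $c\ge3$. By the implicit function theorem, for each edge the zero set
of $u_b-u_a$ contains a smooth real $(p-1)$-dimensional patch $M_{ab}$ on
which the gradient is nonzero and $a,b$ are the only maximizers. Two coprime
polynomials have a common zero set of dimension at most $p-2$. Hence a
polynomial of degree at most $r$ that vanishes on $M_{ab}$ is a scalar
multiple of $u_b-u_a$.

Consider the functionals $W\mapsto(w_b-w_a)(z)$, over all edges and all
$z\in M_{ab}$. A tuple $W$ in their common kernel satisfies
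$w_b-w_a=\lambda_{ab}(u_b-u_a)$ on each edge. Summing around the triangle
$1,2,c$ and using independence gives
$\lambda_{12}=\lambda_{2c}=\lambda_{1c}$. So $W$ is determined by $w_1$ and
$\lambda_{12}$, and the kernel has dimension at most $n+1$. We can therefore
select $nk-n-1$ independent functionals and apply Lemma~\ref{lem:perturb} to
their points.
\end{proof}

\begin{example}[Six points in $\R^3$]\label{ex:six}
Give $e_1,e_2,e_3$ the pair $\{1,2\}$, and give $-e_1,-e_2,-e_3$ the pair
$\{1,3\}$. These are three forks, so $\cH_{3,3}$ shatters six points. This
exceeds the value $5$ that \citet{liu2026} found for $\cH^{\ne}_{3,3}$.
\end{example}

\section{An upper bound}\label{sec:upper}

We first bound pseudo-cubes by the number of parameters and isolate the effect
of ties. We then gain one further unit for cycles, and deduce the necessity of
the graph conditions.

\subsection{Pseudo-cubes and ties}

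The following argument is the sweep of \citet{wegner1975} for nerves of convex
sets, carried out with balls.

\begin{lemma}\label{lem:helly}
For $n\ge0$ and $k\ge2$, we have $\DS(\cH_{n,k})\le n(k-1)$.
\end{lemma}

\begin{proof}
Let $F$ be a pseudo-cube in the trace on $x_1,\dots,x_m$, with $m\ge1$. Let
$K_{i,c}$ be the set of $W\in V$ for which $(w_c-w_{c'})\cdot x_i$ is at least
$1$ for all $c'<c$ and at least $0$ for all $c'>c$. It is closed and convex,
and its elements predict $c$ at $x_i$. For $y\in F$, scaling a realization
shows that $\bigcap_iK_{i,y_i}$ is nonempty. Let $W_y$ be its point of least
norm.

Choose $y\in F$ maximizing $\|W_y\|$, and let $B=\{W:\|W\|<\|W_y\|\}$. If
$y'\in F$ differs from $y$ exactly at $i$, then $W_{y'}\ne W_y$ and
$\|W_{y'}\|\le\|W_y\|$. The midpoint of these two points lies in $B$ and in
$K_{j,y_j}$ for all $j\ne i$. Thus any $m$ of the $m+1$ convex sets
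$B,K_{1,y_1},\dots,K_{m,y_m}$ meet, while all of them do not. Helly's theorem
gives $m\le\dim V$.
\end{proof}

The next lemma uses the rescaling and the projection that appear in the
upper-bound proof of \citet{liu2026}. The additional point is that the
projection can be taken along a minimal positive dependence, which involves
only $\ell+1$ inputs.

\begin{lemma}[The cost of a tie]\label{lem:ties}
Let $y$ belong to the trace of $\cH_{n,k}$ on $X$.
\begin{enumerate}
\item[(a)] If the inputs with $y_i=1$ are one-sided, then $y$ is strictly
realized.
\item[(b)] Suppose that $y$ is not strictly realized and lies in a pseudo-cube
$F$ in the trace. Then there are $\ell\in[n]$ and a set $I$ of $\ell+1$
indices such that $y|_I\equiv1$, a combination of the $x_i$, $i\in I$, with
positive coefficients vanishes, and
\[
F'=\{y'|_{[m]\setminus I}:y'\in F,\ y'|_I\equiv1\}
\]
is a pseudo-cube in a trace of $\cH_{n-\ell,k}$. If $F$ lies in the trace of
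$\cH^{\ne}_{n,k}$, then $F'$ lies in a trace of $\cH^{\ne}_{n-\ell,k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W\in V$ realize $y$, and let $\xi\cdot x_i>0$ whenever $y_i=1$. For
small $\varepsilon>0$, put
\[
w_1'=\varepsilon\xi,\qquad w_c'=(1-\varepsilon c)w_c\quad(c\ge2).
\]
If $y_i=1$, then $w'_c\cdot x_i\le0<w_1'\cdot x_i$ for all $c\ge2$. If
$y_i=c>1$, then $w_c\cdot x_i>0$, and $c$ can tie only with labels $c'>c$.
Such a tie becomes the positive margin $\varepsilon(c'-c)\,w_c\cdot x_i$, and
strict inequalities persist. So $W'$ strictly realizes $y$.

(b) By (a) and the separation theorem, the origin lies in the convex hull of
the inputs with $y_i=1$. Take a minimal set $I$ of such indices with this
property. Then $\sum_{i\in I}t_ix_i=0$ with all $t_i>0$. This is the only
linear relation on $I$ up to scaling, since otherwise we could subtract a
multiple of a second relation and obtain a nonnegative relation with smaller
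support. So the span $U$ of these inputs has dimension $\ell=|I|-1$. No input
is zero, because each receives two labels in $F$. Hence $\ell\ge1$.

If $W\in V$ predicts $1$ throughout $I$, then $w_c\cdot x_i\le0$ for all $c$
and all $i\in I$. The positive relation forces equality, so every $w_c$ lies
in $U^\perp$. Projecting the other inputs onto $U^\perp\cong\R^{n-\ell}$
changes none of their scores, and distinct weights remain distinct. Finally,
$F'$ is nonempty and inherits the pseudo-cube property from $F$.
\end{proof}

\subsection{Cycles and covers of the sphere}

We now pass to the simplicial complex of a trace, as in \citet{brukhim2022};
see \citet{yang2017} for homological methods in the binary case. The next
lemma takes the place of the degree argument that \citet{liu2026} gave for
cubes.

\begin{lemma}[Covering]\label{lem:cover}
Let $d=n(k-1)\ge2$. Let $\phi$ be a cycle on $[k]^d$ whose support $F$
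consists of labelings strictly realized on $x_1,\dots,x_d\in\R^n$. For every
$W\in V\setminus\{0\}$, there are $y\in F$ and $i\in[d]$ such that $y_i$ is
the only maximizer at $x_i$ under $W$.
\end{lemma}

\begin{proof}
Let $A_{i,c}\subseteq V\setminus\{0\}$ be the open convex cone of tuples for
which $c$ is the only maximizer at $x_i$. Consider the family of those
$A_{i,c}$ with $c=y_i$ for some $y\in F$. Let $A$ be its union and $N$ its
nerve. Cones with the same $i$ are disjoint, so $\dim N\le d-1$. Each $y\in F$
gives an oriented simplex $\sigma_y=[(1,y_1),\dots,(d,y_d)]$ of $N$.

The equations defining a cycle say exactly that $\sum_y\phi(y)\sigma_y$ has
zero boundary. This chain is nonzero and $N$ has no $d$-simplices, so
$H_{d-1}(N;\R)\ne0$. By the nerve theorem and radial retraction, $N$ is
homotopy equivalent to $A\cap S^{d-1}$, where $S^{d-1}$ is the unit sphere of
$V$. If this open subset of the sphere were proper, its components would be
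noncompact $(d-1)$-manifolds, and its homology in degree $d-1$ would vanish.
Hence $A=V\setminus\{0\}$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $n\ge1$ and $k\ge3$. Suppose that the trace of $\cH_{n,k}$ on
$X=(x_1,\dots,x_m)$ contains the support $F$ of a cycle. Then
$m\le n(k-1)-1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $k\ge4$;
\item[(ii)] $k=3$ and $X$ is one-sided;
\item[(iii)] $k=3$ and $F$ is a cube of strictly realized labelings.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:helly}, it suffices to exclude $m=d=n(k-1)$.

\emph{Step 1: every labeling in $F$ is strictly realized.}
This is assumed in (iii), and follows from Lemma~\ref{lem:ties}(a) in (ii). If
it failed in (i), Lemma~\ref{lem:ties}(b) and Lemma~\ref{lem:helly} would
give, for some $\ell\ge1$,
\[
m\le\ell+1+(n-\ell)(k-1)=d+1-(k-2)\ell<d.
\]

\emph{Step 2: a tuple contradicting Lemma~\ref{lem:cover}.}
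In case (i), take $W=(0,0,\xi,\dots,\xi)$ with $\xi\ne0$. Every weight is
repeated, so no input has a unique maximizer.

In case (ii), take $W=(0,0,-\xi)$, where $\xi\cdot x_i>0$ for all $i$. Labels
$1$ and $2$ are both maximizers at every input.

In case (iii), we use the cyclic relabeling of \citet[Lemma~2]{liu2026}. Write
the $i$-th pair as $\{c_i,c_i+1\}$ modulo $3$, and let $W'$ strictly realize
$(c_i+1)_i$. Put $w_{c+1}=w'_c$ for all $c$, and translate the result into
$V$. The only maximizer at $x_i$ is now $c_i+2$. Thus $W\ne0$, and no winner
is a candidate.
\end{proof}

\subsection{Necessity of the graph conditions}

\begin{proposition}\label{prop:necessary}
Strict graphs satisfy the conditions of Theorem~\ref{thm:graphs}(a) and (b).
Graphs shattered by $\cH_{n,k}$ or $\cH^{\ne}_{n,k}$ satisfy those of
Theorem~\ref{thm:graphs}(c).
\end{proposition}

\begin{proof}
In Steps~1--4, every element of $Q_G$ is strictly realized on a sample $X$ in
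$\R^n$. The inputs are nonzero, which settles $n=0$. They lie on distinct
rays, since each label can be changed alone.

\emph{Step 1: the edge count.}
Keep only the labels in $S$ and the edges inside $S$. The resulting graph is
strict, with $|S|$ labels. For $|S|\ge3$, Proposition~\ref{prop:upper}(i) and
(iii) give \eqref{eq:sparse}.

For $S=\{a,b\}$, the vector $w_b-w_a$ takes every strict sign pattern on the
inputs of these edges. The inputs are therefore independent, and $m(S)\le n$.
Suppose that $m(S)=n$ and that another edge $j$ meets $S$, say at $a$. Write
$x_j=\sum_it_ix_i$ over the edges inside $S$. Label edge $i$ by $b$ if $t_i>0$
and by $a$ otherwise. This forces $(w_b-w_a)\cdot x_j\ge0$, so $a$ cannot be
the only maximizer at $x_j$, a contradiction. Hence (S) holds.

\emph{Step 2: the inputs at one label.}
Let $X_c$ consist of the inputs on the edges at $c$. They can all be strictly
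labeled $c$, so $X_c$ is one-sided. No member of $X_c$ is a nonnegative
combination of the others, since labeling the others by $c$ would then make
$c$ a maximizer at that member. Thus every nontrivial linear relation on $X_c$
has at least two coefficients of each sign. In particular, any three or fewer
members of $X_c$ are independent. Let $C_c$ be the convex cone generated by
$X_c$.

\emph{Step 3: dimensions one and two.}
For $n\le2$, Step~2 bounds all degrees by $n$. For $n=1$ there are only two
rays, so $m\le2$. Let $n=2$, and let $c$ lie on a polygon of $G$. The cone
$C_c$ contains no input outside $X_c$, since that input could be forced to
take the noncandidate label $c$. So the two members of $X_c$ are neighbors in
the circular order of all $m$ rays. Every input of the polygon therefore has
both of its circular neighbors in the polygon, and the polygon contains all
$m$ edges.

\emph{Step 4: planarity in dimension three.}
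Deleting parallel copies of edges, or vertices of degree at most one, does not
affect planarity. So assume that $G$ is simple, and that the vertices under
consideration have degree at least two.

Let $a\ne b$. If $a$ and $b$ are not adjacent, label $X_a$ by $a$ and $X_b$ by
$b$. Then $w_a-w_b$ is positive on $X_a$ and negative on $X_b$, so
$C_a\cap C_b=\{0\}$. If they are joined by edge $j$, do the same away from
$x_j$, once with each label at $x_j$. A positive combination of the two
vectors $w_a-w_b$ vanishes at $x_j$, is positive on the rest of $X_a$, and is
negative on the rest of $X_b$. So $C_a\cap C_b$ is the ray of $x_j$.

By Step~2, $C_c$ meets the unit sphere in an arc or a convex spherical
polygon whose extreme points are the normalized members of $X_c$. Place the
vertex $c$ in its relative interior, and join it to these extreme points by
geodesic arcs. Two of the resulting stars meet only at the point of a common
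edge. Together they form a drawing of $G$ on the sphere without crossings, so
(P) holds.

\emph{Step 5: forks.}
We prove the necessity of (c) by induction on $n$. For $n=0$, the class
$\cH_{0,k}$ shatters only the edgeless graph, and $\cH^{\ne}_{0,k}$ is empty.
Let $n\ge1$ and let $G$ be shattered on $X$. If all of $Q_G$ is strictly
realized, take $j=0$.

Otherwise, Lemma~\ref{lem:ties}(b) gives a set $I$ of $\ell+1$ edges at label
$1$ such that the corresponding class in dimension $n-\ell$ shatters $G-I$.
These edges do not all have the same second end $b$, because labeling them all
by $b$ would make $w_b-w_1$ positive on positively dependent inputs. So $I$
consists of a fork and $\ell-1$ further edges.

By induction, $G-I$ consists of $j$ forks and a graph $G'$ that is strict in
$\R^{n-\ell-j}$. Add the $\ell-1$ further edges to $G'$, each with its input
on a new coordinate axis. The resulting graph is strict in $\R^{n-j-1}$, and
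the rest of $G$ consists of $j+1$ forks. Since $n-j-1\ge n-\ell-j$, the
dimension of the strict part stays nonnegative, and it stays positive in the
distinct-weight case.
\end{proof}

\subsection{Proofs of the main results}\label{subsec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Propositions~\ref{prop:strict}, \ref{prop:forks} and~\ref{prop:necessary} give
everything except the affine statement. The inputs in
Proposition~\ref{prop:strict} can be rescaled to have last coordinate $1$, so
(S) and (P) suffice for the affine class. Conversely, a graph shattered by the
affine class is strict in $\R^n$, by Lemma~\ref{lem:ties}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=2$, a basis is shattered with $n$ parallel edges. For $k=3$, the union
of $n$ forks is shattered. By Lemma~\ref{lem:helly}, all three dimensions in
\eqref{eq:chain} equal $n(k-1)$ in these cases.

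Let $k\ge4$. By Theorem~\ref{thm:graphs}(b), the largest strict graphs in
$\R^0$, $\R^1$ and $\R^2$ have $0$, $2$ and $k$ edges.
Theorem~\ref{thm:graphs}(c) then gives the value $2$ for $n=1$ and
$\max\{k,4\}=k$ for $n=2$. For $n\ge3$, combine \eqref{eq:chain},
\eqref{eq:lower} and Proposition~\ref{prop:upper}(i).

Samples of the form $(\Phi(z_i))_i$ are one-sided. For $\cP_{p,r,k}$ we can
therefore combine \eqref{eq:chain}, Proposition~\ref{prop:poly} and
Proposition~\ref{prop:upper}(i) and (ii). In each case the upper bound holds
for the cycle dimension, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
The upper bounds follow the arguments of \citet{hanneke2026} and
\citet{pabbaraju2026}, with cycles in place of pseudo-cubes. Let
$F\subseteq[k]^m$ be a nonempty subset of a trace. We claim that $\R^F$ is
spanned by the monomials
\[
\prod_{i\in I}\one[y_i=c_i],\qquad |I|\le D,\quad c_i\in\{2,\dots,k\}.
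\]
This is clear for $m\le D$. Let $m>D$. Suppose that a nonzero function on $F$
is orthogonal to every function that ignores some coordinate. Extended by
zero, it is a cycle, contrary to Theorem~\ref{thm:main}(c). So $\R^F$ is
spanned by functions on the projections $F_{-i}$, and the claim follows by
induction on $m$.

Counting the monomials bounds $|F|$. Now choose a basis of $\R^F$ among them.
At most $|F_{-i}|$ basis elements omit the index $i$, so at least
$|F|-|F_{-i}|$ contain it. Each contains at most $D$ indices, so summing over
$i$ gives $\dens(F)\le D$.

For sharpness, take the tuple $u$ and the $D$ inputs $x_i$ used for
\eqref{eq:lower} or for Proposition~\ref{prop:poly}, and fix an integer
$L\ge1$. For $s\in[L]$, choose inputs $x_{i,s}$ that tend to $x_i$ as
$\varepsilon\to0$ and satisfy
$(u_{b_i}-u_{a_i})\cdot x_{i,s}=-\varepsilon s$. This is possible because
$u_{b_i}\ne u_{a_i}$ and, in the polynomial case, because the gradient is
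nonzero. Given $t\in\{0,\dots,L\}^D$, choose $Z$ with
$\rho_i(Z)=t_i+\frac12$, and let $W=u+\varepsilon Z$. Then
\[
(w_{b_i}-w_{a_i})\cdot x_{i,s}
=\varepsilon\bigl(t_i+\tfrac12-s\bigr)+o(\varepsilon).
\]
For small $\varepsilon$, the label of $x_{i,s}$ is $b_i$ if $s\le t_i$ and
$a_i$ otherwise. We obtain $(L+1)^D$ labelings of $LD$ inputs, and their
density is $DL/(L+1)$. Let $L\to\infty$.
\end{proof}

\begin{example}[continued]
Let $k=3$. By Proposition~\ref{prop:upper}(iii), a strict graph in dimension
$n-j\ge1$ has at most $2(n-j)-1$ edges. Theorem~\ref{thm:graphs}(c) then shows
that the union of $n$ forks is the only shattered graph with $2n$ edges, and
that $\cH^{\ne}_{n,3}$ does not shatter it. In particular, the graph of
Example~\ref{ex:six} is the only one responsible for the gap between
$\Ndim(\cH_{3,3})=6$ and $\Ndim(\cH^{\ne}_{3,3})=5$.

The number of edges alone does not decide whether a graph is shattered. We
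have $\Ndim(\cH_{3,5})=11$, and $K_5$ has ten edges and satisfies
\eqref{eq:sparse} for $n=3$. Yet $\cH_{3,5}$ does not shatter $K_5$: it is not
planar, and removing forks always leaves a vertex of degree at least three.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have determined the Natarajan dimension of unrestricted homogeneous linear
predictors for all $n$ and $k$, together with all label graphs that they
shatter. The value $n(k-1)-1$ holds for $n\ge3$ and $k\ge4$, and for affine
and polynomial scores in at least two variables when $k\ge3$. In these cases
it is also the cycle dimension, the exponent of the growth function, and the
supremum of the one-inclusion density. We have not determined the DS dimension
of these classes. By \eqref{eq:chain} and Lemma~\ref{lem:helly} it is
$n(k-1)-1$ or $n(k-1)$, and the larger value would require a pseudo-cube that
supports no cycle.

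\end{document}
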